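# How Three Training Contexts Suffice for Generalisation Through Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must transfer zero-shot to new contexts can often collect more data in its training contexts, but cannot obtain more contexts. Existing guarantees for ensembles of distilled policies require the training set to cover the symmetry group that relates the contexts. We prove that no such covering is needed. Suppose that the contexts are related by an unknown connected compact group, and that the states collected in a context span all but one direction of the state space and can be paired across contexts. Then three random training contexts suffice to drive the test error of a distilled ensemble to zero, at a polynomial rate that depends on neither the group nor the dimension. Two contexts do not suffice. The proof rests on a mixing theorem for two random elements that holds, with one absolute constant, in every connected compact Lie group. We also determine how data trades against contexts. With $m\ge3$ contexts in $\mathbb R^d$ and $n$ noisy measurements of each state, the minimax test error has order $n^{-(m-1)/(2(m-1+\lfloor d/2\rfloor))}$. If the data misses $q$ directions, exact generalisation takes $\Theta(1+q^2)$ contexts.

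## 1 Introduction

In zero-shot policy transfer (ZSPT; Kirk et al., 2023), an agent learns in a few training contexts and is evaluated in unseen ones. Weltevrede et al. (2025) observed that an ensemble distilled on diverse data from the *same* contexts can generalise better than its teacher. To explain this, they introduced the generalisation through invariance setting (GTI-ZSPT). There, the contexts form an orbit of a group $G$, and the training data is an orbit of a finite subgroup. Their bound for an ensemble of size $N$ has the form $\kappa C_1+C_2/\sqrt N$, where $\kappa$ is the covering radius of the subgroup.

This leaves their central practical claim unexplained. The bound improves by covering more of $G$, and so says nothing about collecting more data in a fixed set of contexts that already leaves $\kappa$ large. Moreover, $\kappa$ cannot tend to zero for any non-abelian connected group, such as $SO(3)$ (Turing, 1938). We therefore ask: *how far can data from a fixed set of contexts substitute for new contexts, when the symmetry is unknown?*

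It can do so completely. Diverse data reveals the transformations between the training contexts, and products of these transformations give correctly labelled data in contexts that were never visited. A subgroup is closed under products, so it gains nothing from this. Three random contexts gain everything. The difficulty is to prove this quantitatively without knowing anything about the group. Our contributions are:

- We prove that random products of two random elements equidistribute in mean square, at a rate that is uniform over all connected compact Lie groups (Theorem 2). This gives a dimension-free generalisation bound from three contexts (Theorem 1), and a counterpart for networks of finite width (Corollary 1).
- We find the exact minimax exponent for generalising from $m$ contexts with noisy data (Theorem 3).
- We show that the number of contexts needed for exact generalisation is quadratic in the number of directions that the data misses, and that three is the minimum (Theorem 4).

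## 2 Background

### 2.1 Policy distillation

A *student* $\pi$ is fitted by least squares to the actions of a *teacher*. As in Weltevrede et al. (2025), policies are deterministic and scalar, and the teacher agrees with the optimal policy $\pi^*$ in the training contexts. Action errors control the return $J$ as follows.

**Performance bound** (Maran et al., 2023, Theorem 3). *If the MDP is $(L_T,L_R)$-Lipschitz, $\pi$ and $\pi^*$ are $L_\pi$-Lipschitz, and $\gamma L_T(1+L_\pi)<1$, then*
$$J^{\pi^*}-J^\pi\le \frac{L_R}{(1-\gamma)(1-\gamma L_T(1+L_\pi))}\,\mathbb E_{s\sim d^{\pi^*}}|\pi(s)-\pi^*(s)|,\tag{1}$$
*where $d^{\pi^*}$ is the discounted visitation distribution of $\pi^*$.*

### 2.2 Symmetry groups

We identify a group with its orthogonal representation on states and measure distances in operator norm. Random group elements follow the Haar probability measure. A *word* of length $\ell$ is a product of $\ell$ given elements or their inverses.

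**Solovay–Kitaev theorem** (in a form implied by Varjú, 2013, Theorem 6 and Lemma 5). *Every dense subgroup of a connected compact semisimple Lie group contains a finite set $F$ for which there is a constant $C$ such that, for all $\epsilon\le1/2$, the words in $F$ of length at most $C\log^3(1/\epsilon)$ are $\epsilon$-dense.*

### 2.3 Ensembles in the infinite width limit

An infinitely wide network starts as a centred Gaussian process $f_0$ with covariance $\mathcal K$, and evolves under its neural tangent kernel $\Theta$ (Jacot et al., 2018; Lee et al., 2019). When the output layer is trained, $\Theta-\mathcal K$ is positive semidefinite (He et al., 2020). We assume that $\Theta$ is continuous and scaled so that $\Theta(s,s)\le1$ on the unit ball. Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\Theta_s=\Theta(s,\cdot)$.

For data $(s_j,y_j)_{j\le M}$, put $\mathsf Sf=M^{-1/2}(f(s_j))_j$ and $y=M^{-1/2}(y_j)_j$. Regard $\mathsf S$ as an operator on $\mathcal H$ and put $\hat\Sigma=\mathsf S^*\mathsf S$. Gradient flow on half the mean squared error gives
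$$f_t=f_0+\phi_t(\hat\Sigma)\mathsf S^*(y-\mathsf Sf_0),\qquad \phi_t(x)=(1-e^{-tx})/x.\tag{2}$$
An ensemble averages $N$ such networks with independent initialisations.

## 3 Related work

Ensembles trained with full data augmentation are equivariant (Gerken and Kessel, 2024; Nordenfors and Flinth, 2024). The GTI-ZSPT analyses of Weltevrede et al. (2025, 2026) concern training on a subgroup. Tahmasebi et al. (2026) replace full augmentation by independent samples from a known group, with an error that decreases in the number of samples. In ZSPT each such sample is a new context, whereas we keep that number at three.

Closest in spirit, Nitschke and Talebi (2026) propose to learn a connected compact group from a few reinforcement learning tasks, and demonstrate this empirically. Guarantees for symmetry discovery are known for finite groups, given complete orbits (Mixon and Vose, 2024) or a known finite supergroup (Soleymani et al., 2026). Ennes and Tinarrage (2023) detect Lie group orbits from point clouds.

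It is classical that two generic elements generate a dense subgroup of a connected compact Lie group (Auerbach, 1934). The quantitative versions that we know have constants that depend on the group and generators (Dolgopyat, 2002; Varjú, 2013), or use a number of generators that grows with the dimension (Narayanan, 2018). Avni et al. (2024) bound the Fourier coefficients of a fixed word on unitary groups. We know of no earlier rate for two generators that is uniform over all groups.

Several ingredients have precedents. Theorem 2 averages over eigenvalues, as in Wegner (1981), and compares with the Casimir operator, as in Maslen (2003). Theorem 4 uses the dimension count of Sontag (2002), and a hidden quadratic form like that of Li et al. (2021).

## 4 Generalisation from three contexts

We replace the subgroup in the GTI-ZSPT by randomly drawn training contexts.

**Definition 1** (Sampled GTI-ZSPT). *States lie in the unit ball of $\mathbb R^d$. Contexts are indexed by an unknown closed connected subgroup $G\le SO(d)$ that leaves $\pi^*$ invariant. In context $g$, the visitation distribution $d^{\pi^*}$ is the image $g\nu$ of a fixed distribution $\nu$. The training contexts $g_0,\dots,g_{m-1}$ are independent and Haar distributed.*

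*For an indexed family of states $X=(x_j)$ containing the support of $\nu$, the agent receives the pairs $(g_ix_j,\pi^*(x_j))$, indexed by $i$ and $j$. It can also sample from $g_0\nu$. The* deficiency *of the data is $q=d-\dim\operatorname{span}X$.*

The shared index $j$ pairs states across contexts. In a deterministic environment with symmetric dynamics, $j$ can be the action sequence that leads to the state. We write
$$\operatorname{err}_g(\pi)=\mathbb E_{s\sim\nu}|\pi(gs)-\pi^*(s)|,\qquad \operatorname{err}=\mathbb E_g\operatorname{err}_g,\qquad \operatorname{err}_{\max}=\sup_g\operatorname{err}_g.$$
Under the assumptions of (1), each upper bound below is also a bound on lost return. Each lower bound uses one-step problems with reward $-|\text{action}-\pi^*(s)|$, where the error equals the lost return.

**Example.** In the Reacher task of Weltevrede et al. (2025), a state lists the planar positions of the shoulder, elbow and hand, so $d=6$. The shoulder is fixed within a context. Varied arm poses span five dimensions, so $q=1$.

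When $q\le1$, we distil in three steps.

1. **Align.** Estimate $a=g_1g_0^{-1}$ and $b=g_2g_0^{-1}$ by least squares over $SO(d)$, obtaining $\hat a,\hat b$. With exact data this recovers $a$ and $b$ (Lemma 4).
2. **Compose.** A *random word* $w$ is a product of $\ell$ independent letters. Each letter is $I$ with probability $1/2$, and each of $a^{\pm1},b^{\pm1}$ with probability $1/8$. Let $\hat w$ be the same word in $\hat a,\hat b$.
3. **Distil.** Train the ensemble on $M$ independent pairs $(\hat ws,\pi^*(s))$, with $s\sim g_0\nu$.

### 4.1 Bounding the performance

**Theorem 1.** *Let $m=3$ and $q\le1$, and suppose that $\pi^*$ agrees on $GX$ with a function of norm at most $R$ in $\mathcal H$. Suppose that $\|\hat a-a\|,\|\hat b-b\|\le\delta$, and put $\omega=\sup_{\|s-s'\|\le\ell\delta}\|\Theta_s-\Theta_{s'}\|$. Let $\hat\pi$ be an ensemble of $N$ infinitely wide networks, distilled as above for time $t=\omega^{-2}$. Then*
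$$\mathbb E\operatorname{err}(\hat\pi)\le R\left(\frac4{\ell^{1/16}}+\frac2{M^{1/4}}+4\omega\right)+\frac1{\sqrt N}.$$
*With exact data, $\omega=0$ and the networks are trained to convergence.*

*Proof.* The ensemble mean has bounded norm and fits the synthetic data. Its test error is thus controlled by the distance between the synthetic and test feature covariances. Theorem 2 bounds that distance. Appendix B gives the details. ∎

**Theorem 2.** *Let $G$ be any connected compact Lie group, and let $g,a,b$ be independent Haar elements. For every square-integrable function $F$ from $G$ to a separable Hilbert space,*
$$\mathbb E_{g,a,b}\Big\|\mathbb E_wF(wg)-\int_GF\Big\|^2\le\frac{16}{\ell^{1/4}}\int_G\|F\|^2 .$$

*Proof.* We show that, in each non-trivial irreducible representation, few directions are almost fixed by both $a$ and $b$. See Appendix A. ∎

Averaging $F$ over $m$ independent contexts gives the same inequality with the factor $1/m$. In this sense three contexts are worth $\ell^{1/4}/16$ independent ones, for every $\ell$. The conclusion extends to networks that learn features.

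**Corollary 1** (Finite width). *Let $m=3$ and $q\le1$, with exact data. For any architecture, let $\mathcal L(\theta,g)$ be the distillation loss in context $g$. Suppose that its gradient in $\theta$ is bounded by $B$ and is $\beta$-Lipschitz. From a common initialisation, independent of the contexts, let $\theta_t$ be the gradient flow of $\mathbb E_w\mathcal L(\theta,wg_0)$ and $\theta_t^*$ that of $\mathbb E_g\mathcal L(\theta,g)$. Then*
$$\mathbb E\|\theta_t-\theta^*_t\|\le4B\,\ell^{-1/8}(e^{\beta t}-1)/\beta.$$

These results give two insights:

1. With exact data, every term of the bound can be reduced by computation alone. The group and the dimension enter only through $R$.
2. Diverse data need not cover the test states. It only has to span enough directions to align the contexts, and the states used for alignment need no labels.

## 5 Trading data for contexts

### 5.1 More measurements in the same contexts

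Alignment errors accumulate along a word, so noise limits the useful word length. The next theorem shows that no algorithm can avoid the resulting loss.

**Theorem 3.** *Fix $d\ge4$, $m\ge3$, $H\ge d+2$ and $0<\sigma\le1$. Consider all instances in which $\pi^*$ is 1-Lipschitz, $X$ has at most $H$ states, and the matrix with these states as columns has $(d-1)$-th singular value at least $\sigma$. Suppose that labels are exact, but that each state $g_ix_j$ is seen only through $n$ measurements with independent standard Gaussian noise.*

*Let $\varepsilon_n$ be the infimum of those $\varepsilon$ for which some agent achieves $\operatorname{err}_{\max}\le\varepsilon$ with probability at least $3/4$ on every instance. Then, as $n\to\infty$,*
$$\varepsilon_n\asymp n^{-\frac{m-1}{2\,(m-1+\lfloor d/2\rfloor)}},$$
*with constants depending only on $d,m,H,\sigma$. If $G$ is known to be semisimple, three contexts give error $O(n^{-1/2}\log^3n)$.*

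*Proof.* Words of length $\ell$ cover $G$ to within $O(\ell^{-(m-1)/\lfloor d/2\rfloor})$ and carry an error $O(\ell/\sqrt n)$. Balancing the two gives the upper bound. The lower bound hides a subtorus. See Appendix C. ∎

The upper bound holds for any student with bounded Lipschitz constant that fits the synthetic data to this accuracy, whatever its width. In contrast, when the training contexts form the subgroup $C_m$, every agent can be forced to have error $\Omega(1/m)$, even with exact data (Appendix C.3). Semisimple groups, for which subgroups fail most badly, are particularly easy with random contexts.

### 5.2 More diverse states in the same contexts

**Theorem 4.** *Suppose that the data is exact.*

*(a) Some agent almost surely achieves $\operatorname{err}_{\max}=0$ from three contexts if $q\le1$, and from $q(q-1)+4$ contexts in general.*

*(b) If $m<\lfloor(q+2)/4\rfloor^2$, then the minimax value of $\mathbb E\operatorname{err}$, over instances with deficiency at most $q$ and 1-Lipschitz $\pi^*$, is positive.*

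*(c) The same holds for $m=2$, even when $q=0$.*

*Proof.* See Appendix D. ∎

The instances in (b) have $q=d-2$ and need at least $d^2/16$ contexts. By (a), adding fewer than $d$ suitably chosen states to each context reduces this number to three.

## 6 Discussion and limitations

Our agent changes the distillation data. The results show what diverse data makes possible, and do not claim that plain distillation discovers these compositions by itself. We assume a linear action and paired states, and we report no experiments. Connectedness is needed: for a group of order two, all $m$ training contexts coincide with probability $2^{1-m}$.

Haar sampling is less restrictive. If the training contexts are drawn from a density bounded by $D$, the bound of Theorem 1 grows by at most a factor $D^3$. The training contexts may thus come from a small region of $G$, while testing uses all of it.

We do not claim that the exponents in Theorems 1 and 2 are optimal. For the circle, the factor in Theorem 2 cannot decay faster than $1/\ell$. Theorems 3 and 4 are statistical statements, and we make no claim that their agents are efficient.

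## 7 Conclusion

Under an unknown connected symmetry, data from a fixed set of contexts can replace new contexts entirely. Three random contexts suffice once the data spans all but one direction, with a guarantee that is uniform over all groups. Noise and missing directions each have a price, which we have determined up to constant factors.

## A Proof of Theorem 2

Fix a non-trivial irreducible unitary representation $\psi$ of $G$ on $V$, and write $gv$ for $\psi(g)v$. Fix a maximal torus $T$ and an invariant inner product on the Lie algebra. Let $V=\bigoplus_\mu V_\mu$ be the weight decomposition, and let $P$ project onto the zero weight space $V_0$. Define
$$\Delta=(I-a)^*(I-a)+(I-b)^*(I-b).$$

A vector can be almost fixed by $a$ in two ways. It may lie in non-zero weight spaces whose eigenvalues happen to be near 1, or it may lie near $V_0$. We treat these cases in turn.

### A.1 Non-zero weights

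**Lemma 1.** *Let $t\in T$ have the density from the Weyl integration formula. For each non-trivial character $\mu$ of $T$ and each $x>0$, we have $\mathbb P(|1-\mu(t)|\le x)\le x$.*

*Proof.* Let $\mathcal W$ be the Weyl group and $\varrho$ half the sum of the positive roots. The density is
$$\frac1{|\mathcal W|}\sum_{\sigma,\sigma'\in\mathcal W}\operatorname{sgn}(\sigma\sigma')\,e^{\sigma\varrho-\sigma'\varrho}.$$
The absolute values of the Fourier coefficients of the law of $\mu(t)$ therefore sum to at most
$$|\mathcal W|^{-1}\,\#\{(\sigma,\sigma'):\sigma\varrho-\sigma'\varrho\in\mathbb Z\mu\}.$$
The points $\sigma'\varrho$ are distinct and lie on a sphere, which meets any line in at most two points. So this sum is at most 2, and $\mu(t)$ has density at most 2 with respect to the uniform probability on the circle. The arc $\{|1-z|\le x\}$ has uniform probability at most $x/2$. ∎

### A.2 The zero weight

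**Lemma 2.** *Let $b$ be Haar distributed and $\tau>0$. Let $D_\tau$ be the largest dimension of a subspace of $V_0$ on which $\|v-bv\|\le\tau\|v\|$. Then $\mathbb ED_\tau\le8\tau\dim V$.*

*Proof.* Assume $V_0\ne0$. The centre of the Lie algebra acts by scalars and kills $V_0$, so it acts as zero. Since $G$ is connected, some simple ideal $\mathfrak k$ acts non-trivially. In this proof, roots and $\varrho$ refer to $\mathfrak k$.

Let $e_\alpha\in\mathfrak k_{\mathbb C}$ be unit root vectors, and put $E_\alpha=d\psi(e_\alpha)$. By Schur's lemma, there is $c>0$ such that $\sum_id\psi(Z_i)^*d\psi(Z_i)=cI$ for every orthonormal basis $(Z_i)$ of $\mathfrak k_{\mathbb C}$. Consequently $\|d\psi(Y)\|^2\le c$ for unit $Y\in\mathfrak k$. Also, the positive operators $A_\alpha=PE_\alpha^*E_\alpha P/c$ sum to $P$.

*Step 1: $V_0$ is small.* A vector of $V_0$ killed by $E_\alpha$ for every simple root $\alpha$ is a highest weight vector of weight zero. It is then killed by $\mathfrak k$, and so vanishes because $c>0$. Hence $\dim V_0\le\sum_{\alpha\text{ simple}}\dim V_\alpha$.

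Let $h$ be the Coxeter number of $\mathfrak k$. Roots of equal length are Weyl conjugate, so they have equal weight multiplicities. There are $h$ times as many roots of each length as simple roots of that length (Bourbaki, 2002, VI.1.11). Thus $\dim V\ge(h+1)\dim V_0$. Since $\dim\mathfrak k=(h+1)\operatorname{rank}\mathfrak k\le(h+1)^2$, we obtain
$$\dim V_0\le\dim V/\sqrt{\dim\mathfrak k}.\tag{3}$$

*Step 2: $b$ moves $V_0$.* Identify $\varrho$ with an element of the Cartan subalgebra of $\mathfrak k$. Put $Y=\operatorname{Ad}_b\varrho/\|\varrho\|$ and $p_\alpha=|\langle Y,e_\alpha\rangle|^2$. For $v\in V_0$ we have $d\psi(Y)bv=0$. The vectors $E_\alpha v$ have distinct weights and are therefore orthogonal. It follows that
$$\|v-bv\|^2\ge c^{-1}\|d\psi(Y)v\|^2=\sum_\alpha p_\alpha\langle v,A_\alpha v\rangle.$$

Let $\Pi$ project onto a subspace attaining $D_\tau$. Taking traces gives $\sum_\alpha p_\alpha\operatorname{tr}(\Pi A_\alpha)\le\tau^2D_\tau$, while $\sum_\alpha\operatorname{tr}(\Pi A_\alpha)=D_\tau$. By Markov's inequality, the roots with $p_\alpha\le2\tau^2$ carry at least half of the latter sum. Since $\operatorname{tr}(\Pi A_\alpha)\le\operatorname{tr}A_\alpha$,
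$$D_\tau\le2\sum_\alpha\mathbf 1\{p_\alpha\le2\tau^2\}\operatorname{tr}A_\alpha.\tag{4}$$

*Step 3: $p_\alpha$ is rarely small.* Write $e_\alpha=(Z+iZ')/\sqrt2$ with $Z,Z'\in\mathfrak k$ orthonormal. Then $p_\alpha\ge\langle Y,Z\rangle^2/2$. To find the law of $\langle Y,Z\rangle$, we may conjugate $Z$ into the Cartan subalgebra. The orbital integral formula of Harish-Chandra (1957), with the Weyl denominator formula, states that
$$\mathbb E\,e^{iu\langle\operatorname{Ad}_b\varrho,Z\rangle}=\prod_{\beta>0}\frac{\sin(u\beta(Z)/2)}{u\beta(Z)/2}.$$
So $\langle Y,Z\rangle$ is distributed as a sum of independent centred uniform variables, and has a log-concave density. Its variance is $1/\dim\mathfrak k$, because the adjoint representation on $\mathfrak k$ is irreducible.

A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Therefore
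$$\mathbb P(p_\alpha\le2\tau^2)\le\mathbb P(|\langle Y,Z\rangle|\le2\tau)\le4\tau\sqrt{\dim\mathfrak k}.$$
Take expectations in (4), and use $\sum_\alpha\operatorname{tr}A_\alpha=\dim V_0$ and (3). The factors $\sqrt{\dim\mathfrak k}$ cancel. ∎

### A.3 Mixing

**Lemma 3.** *The expected fraction of the eigenvalues of $\Delta$ that lie in $[0,\lambda]$ is at most $12\lambda^{1/4}$.*

*Proof.* Put $\eta=\sqrt\lambda$ and $x=6\sqrt\eta$. We may assume $0<12\sqrt\eta<1$. After conjugating, $a\in T$ has the Weyl density and $b$ is an independent Haar element.

Let $U$ be spanned by the eigenvectors of $\Delta$ with eigenvalue at most $\eta^2$. Let $W$ be the sum of the spaces $V_\mu$ with $\mu\neq0$ and $|1-\mu(a)|\le x$. Lemma 1 gives $\mathbb E\dim W\le x\dim V$.

For $v\in U\cap W^\perp$, we have $x\|v-Pv\|\le\|v-av\|\le\eta\|v\|$. In particular $\|Pv\|\ge\frac34\|v\|$, so $P$ is injective on $U\cap W^\perp$. Moreover,
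$$\|Pv-bPv\|\le(\eta+2\eta/x)\|v\|\le(4\eta/x)\|Pv\|.$$
Hence $\dim U\le\dim W+D_{4\eta/x}$. By Lemma 2, $\mathbb E\dim U/\dim V\le x+32\eta/x\le12\sqrt\eta$. ∎

To prove Theorem 2, it suffices to treat scalar $F$. One step of the random walk acts as $I-\Delta/8$, where $0\preceq\Delta\preceq8I$. The operator $\mathbb E(I-\Delta/8)^{2\ell}$ commutes with $G$, since the law of $(a,b)$ is invariant under conjugation. On $V$ it is therefore a scalar, equal to its normalised trace. By Lemma 3 and $(1-\lambda/8)^{2\ell}\le e^{-\ell\lambda/4}$, this scalar is at most
$$\int_0^\infty e^{-u}\,12(4u/\ell)^{1/4}\,du=12\sqrt2\,\Gamma(5/4)\,\ell^{-1/4}\le16\,\ell^{-1/4}.$$
Summing over the Peter–Weyl decomposition of $F-\int F$ proves the theorem. ∎

Letting $\lambda\to0$ in Lemma 3 shows that, almost surely, $a$ and $b$ have no common fixed vector in any non-trivial irreducible representation. This recovers the fact that they generate a dense subgroup.

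## B Proof of Theorem 1 and Corollary 1

**Lemma 4.** *Let $X$ be a matrix of states whose $(d-1)$-th singular value is at least $\sigma>0$, and let $\|\hat X_i-g_iX\|_F\le\eta$ for all $i$. Any minimiser $\hat h_i\in SO(d)$ of $\|h\hat X_0-\hat X_i\|_F$ lies within $4\eta/\sigma$ of $h_i=g_ig_0^{-1}$.*

*Proof.* The objective at $h_i$ is at most $2\eta$, so $\|(\hat h_i-h_i)g_0X\|_F\le4\eta$. Thus $h_i^{-1}\hat h_i-I$ has norm at most $4\eta/\sigma$ on some hyperplane. For a rotation $h\neq I$, the largest singular value of $h-I$ has multiplicity at least two. Its singular space therefore meets that hyperplane. ∎

*Proof of Theorem 1.* Let $f^*\in\mathcal H$ agree with $\pi^*$ on $GX$, with $\|f^*\|\le R$. The synthetic states $\hat w_js_j$ lie within $\ell\delta$ of $w_js_j$, and their labels equal $f^*(w_js_j)$. Hence $y=\mathsf Sf^*+\xi$ with $\|\xi\|\le R\omega$. By (2), the error of the ensemble mean is
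$$e=-e^{-t\hat\Sigma}f^*+\phi_t(\hat\Sigma)\mathsf S^*\xi.$$
For $x\ge0$ we have $\sqrt x\,\phi_t(x)\le\sqrt t$, $\sqrt x\,e^{-tx}\le t^{-1/2}$ and $x\phi_t(x)\le1$. With $t=\omega^{-2}$, these give $\|e\|\le2R$ and $\|\mathsf Se\|\le2R\omega$. Both bounds also hold for $\omega=0$ and $t=\infty$, since then $\xi=0$. The root mean square of $e$ on the exact points $w_js_j$ is consequently at most $4R\omega$.

Define the Hilbert–Schmidt operators
$$F(g)=\mathbb E_{s\sim\nu}\,\Theta_{gs}\otimes\Theta_{gs},\qquad\Sigma=\int_GF,\qquad\Sigma_M=\frac1M\sum_j\Theta_{w_js_j}\otimes\Theta_{w_js_j}.$$
The elements $g_0,a,b$ are independent and Haar distributed. Given them, $\Sigma_M$ is an average of $M$ independent terms of norm at most 1, with mean $\mathbb E_wF(wg_0)$. Theorem 2 gives
$$\mathbb E\|\Sigma_M-\Sigma\|_{HS}^2\le16\ell^{-1/4}+M^{-1}.$$
The mean squared test error of the ensemble mean is
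$$\langle e,\Sigma e\rangle\le(4R\omega)^2+4R^2\|\Sigma_M-\Sigma\|_{HS}.$$
By Jensen's inequality, its expected square root is at most $R(4\omega+4\ell^{-1/16}+2M^{-1/4})$.

Finally, the deviation of one member from the mean at $s$ is a linear combination of values of $f_0$. Since $\mathcal K\preceq\Theta$, its variance is at most $\|e^{-t\hat\Sigma}\Theta_s\|^2\le1$. Averaging $N$ members adds at most $N^{-1/2}$ to the expected error. ∎

*Proof of Corollary 1.* Condition on the initialisation. The function $F_t(g)=\nabla_\theta\mathcal L(\theta^*_t,g)$ does not depend on the training contexts. Theorem 2 gives $\mathbb E\|\mathbb E_wF_t(wg_0)-\int F_t\|\le4B\ell^{-1/8}$. The distance $\|\theta_t-\theta_t^*\|$ grows at a rate of at most $\beta\|\theta_t-\theta_t^*\|+\|\mathbb E_wF_t(wg_0)-\int F_t\|$. Apply Grönwall's inequality and take expectations. ∎

## C Proof of Theorem 3

Put $r=m-1$, $k=\lfloor d/2\rfloor$ and $\delta=n^{-1/2}$. The constants $C,c>0$ may depend on $d,m,H,\sigma$, but not on $G$.

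### C.1 Upper bound

**Lemma 5.** *Let $h_1,\dots,h_r$ be independent Haar elements of $G$, with $r\ge2$. For each $\ell\geq1$, with probability at least $5/6$, the words of length at most $\ell$ are $C\ell^{-r/k}$-dense in $G$.*

*Proof.* We may assume that $\ell$ is large. Write $G=ZK$, where $Z$ is the connected centre and $K=[G,G]$ is semisimple. We can take $h_i=z_ik_i$, with independent Haar elements $z_i\in Z$ and $k_i\in K$.

The torus $Z$ lies in a maximal torus of $SO(d)$, which is covered by $\lceil2\pi/\epsilon\rceil^k$ sets of diameter at most $\epsilon$. So an $\epsilon$-ball in $Z$ has measure $v\ge(\epsilon/C)^k$ for $\epsilon\le1$.

Put $L=\lfloor\ell/4r\rfloor$, and let $z$ be a further Haar element of $Z$. The elements $z\prod_iz_i^{-j_i}$, for $j\in\{1,\dots,L\}^r$, are Haar distributed and pairwise independent, because $Z$ is connected. By Chebyshev's inequality, the $\epsilon$-neighbourhood $E$ of the products $\prod_iz_i^{j_i}$ misses a set of expected measure at most $1/(L^rv)$.

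Take $\epsilon=CL^{-r/k}$ with $C$ large. With probability at least $11/12$, the set $E$ then has measure above $1/2$, and so $EE=Z$. In that case the words in the $z_i$ of length at most $\ell/2$ are $2\epsilon$-dense in $Z$.

Almost surely $k_1,k_2$ generate a dense subgroup of $K$, whose commutator subgroup is also dense. By the Solovay–Kitaev theorem, there is an almost surely finite $C'$ with the following property. For all $\epsilon\le1/2$, the words of length at most $C'\log^3(1/\epsilon)$ in the commutator subgroup of the free group are $\epsilon$-dense in $K$. These words take the same values on $(h_1,h_2)$ as on $(k_1,k_2)$. Up to conjugacy in $O(d)$ there are finitely many possible $K$. Hence $C'\le C$ with probability at least $11/12$, uniformly in $G$.

To approximate $g=zk'$, first approximate $z$ by a word in the $z_i$. Evaluate this word on the $h_i$, and then correct its $K$-component by a commutator word. The total length is at most $\ell$ and the error is at most $3\epsilon$. ∎

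Average the $n$ measurements of each state. With probability at least $11/12$, all averages have error at most $C\delta$. By Lemma 4, so do the estimates of $h_i=g_ig_0^{-1}$.

Let $\hat x_j$ estimate $g_0x_j$. Form the data $(\hat w\hat x_j,\pi^*(x_j))$ for all $j$ and all words of length at most $\ell$. Each synthetic state lies within $C\ell\delta$ of the exact state $wg_0x_j$. By Lemma 5, any $\Lambda$-Lipschitz student with training residuals at most $\zeta$ has
$$\operatorname{err}_{\max}\le\zeta+C\Lambda(\ell^{-r/k}+\ell\delta)$$
with probability at least $3/4$.

Such a student exists with $\Lambda=1$ and $\zeta\le C\ell\delta$, namely $\pi(s)=\min_{w,j}\{\pi^*(x_j)+\|s-\hat w\hat x_j\|\}$. Taking $\ell\asymp\delta^{-k/(r+k)}$ gives error $C\delta^{r/(r+k)}$, as claimed. If $Z$ is trivial, words of length $C\log^3n$ are $\delta$-dense, which gives the semisimple rate.

### C.2 Lower bound

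For lower bounds we may set $g_0=I$. Indeed, rotating a whole instance by a Haar element of $SO(d)$ absorbs $g_0$, and revealing this rotation can only help the agent.

Let $\mathbb T=(\mathbb R/\mathbb Z)^k$ act on $\mathbb C^k\subseteq\mathbb R^d$ by rotating each coordinate, and put $x(\phi)=k^{-1/2}(e^{2\pi i\phi_j})_j$. Let $Q$ be a positive integer. Take a primitive vector $u\in\mathbb Z^k$ with $u_1$ odd and all entries at most $2Q$ in absolute value. Define the connected group
$$G_u=\{\theta\in\mathbb T:u\cdot\theta=0\}.$$
Let $X$ consist of $x(0)$, $x(\tfrac12,0,\dots,0)$ and the $d$ standard basis vectors. Let $\nu$ be uniform on $X$.

Set $\pi^*(x(\phi))=\epsilon\cos(2\pi u\cdot\phi)$ with $\epsilon=c/Q$, and set $\pi^*=0$ on the $\mathbb T$-orbits of the basis vectors. For small $c$ this is 1-Lipschitz. The formula $\inf_{s'}\{\pi^*(s')+\|s-s'\|\}$ extends it to an invariant 1-Lipschitz policy. The labels on $X$ do not depend on $u$.

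If $u$ and $u'$ are linearly independent, some $\phi$ has $u\cdot\phi=0$ and $u'\cdot\phi=1/2$. Then $x(\phi)$ is a test state with label $\epsilon$ under $u$, and a test state with label $-\epsilon$ under $u'$. Therefore
$$\text{no policy has }\operatorname{err}_{\max}<\epsilon/(d+2)\text{ under both }u\text{ and }u'.\tag{5}$$

Let $\mathcal U$ consist of the vectors with $u_1\in\{1,3,\dots,2Q-1\}$, $u_2,\dots,u_k\in\{1,\dots,Q\}$, $u_2\ge Q/4$ and $\gcd(u_1,u_2)=1$. Of the $Q^k$ vectors in these ranges, at most $Q^k/4$ have $u_2<Q/4$. The number that fail the coprimality condition is at most
$$Q^{k-2}\sum_{\text{odd primes }p\le Q}\lceil Q/p\rceil\lfloor Q/p\rfloor\le2Q^k(\pi^2/8-1)<Q^k/2.$$
So $|\mathcal U|\ge Q^k/4$. Distinct members are linearly independent, since they are primitive and positive.

Write $\varphi_\delta$ for the centred Gaussian density with covariance $\delta^2I$. The averaged measurements from each context $i\geq1$ are sufficient, and have density
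$$p_u(Y)=\int_{G_u}\varphi_\delta(Y-\theta X)\,d\theta.$$
Shift the second coordinate of $\theta$ by an independent uniform element of $[0,\delta]$, obtaining $\theta'$. Then $\|\theta X-\theta'X\|_F\le C\delta$, so $\varphi_\delta(Y-\theta X)\le C\varphi_{2\delta}(Y-\theta'X)$ for all $Y$.

The law of $\theta'$ is $G_u$-invariant, and $u\cdot\theta'$ is uniform on $[0,u_2\delta]$. If $Q\delta\le1$, then $\theta'$ has density at most $4/(Q\delta)$ on $\mathbb T$. Hence
$$p_u\le\frac C{Q\delta}\,p_0,\qquad p_0(Y)=\int_{\mathbb T}\varphi_{2\delta}(Y-\theta X)\,d\theta.$$

If $u$ is uniform on $\mathcal U$, any procedure therefore identifies it with probability at most
$$\frac1{|\mathcal U|}\int\max_up_u^{\otimes r}\le4Q^{-k}\Big(\frac C{Q\delta}\Big)^r.$$
Choose $Q=\lceil C_1\delta^{-r/(r+k)}\rceil$ with $C_1$ large. This probability is then at most $1/2$, and $Q\delta\le1$ for large $n$. By (5), $\varepsilon_n\ge c\,\delta^{r/(r+k)}$. ∎

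### C.3 Training on a subgroup

Take $d=4$, $Q=m$, $u=(1,0)$ and $u'=(1,m)$. Both $G_u$ and $G_{u'}$ are circles containing the subgroup $\{(0,j/m)\}_j\cong C_m$. Training on that subgroup gives identical exact data in the two instances. By (5), every agent has $\mathbb E\operatorname{err}_{\max}\ge c/m$ in one of them, for an absolute constant $c>0$.

## D Proof of Theorem 4

### D.1 Part (a)

Let $E=\operatorname{span}(g_0X)$ and $h_i=g_ig_0^{-1}$. The data determines each restriction $h_i|_E$. For a closed subgroup $K\le SO(d)$, put $\mathcal O(K)=\{h|_E:h\in K\}$. It suffices to determine $\mathcal O(G)$, because the test states are the points $o(g_0x_j)$ with $o\in\mathcal O(G)$, and these have labels $\pi^*(x_j)$.

If $q\le1$, the restrictions determine $h_1$ and $h_2$. Almost surely these generate a dense subgroup of $G$, which settles this case.

In general, let $\mathcal F$ be the set of pairs in $SO(d)^2$ that agree with $(h_1,h_2)$ on $E$. It is a copy of $SO(q)^2$ and has dimension $q(q-1)$. Call a closed subgroup $K$ a *candidate* if it contains a pair $f\in\mathcal F$ that no other conjugate of $K$ contains. Almost surely $G$ is a candidate. Indeed, a conjugate containing $h_1,h_2$ contains $G$, and a compact Lie group cannot properly contain a conjugate of itself.

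Use $t=q(q-1)+1$ further contexts. Say that a candidate *survives* if $\mathcal O(K)$ contains all $t$ observed restrictions. We claim that, almost surely, every survivor has $\mathcal O(K)\supseteq\mathcal O(G)$. Since $G$ survives, the intersection of $\mathcal O(K)$ over all survivors is then $\mathcal O(G)$.

The closed subgroups of $SO(d)$ fall into countably many conjugacy classes (Palais, 1960), so we may fix one class. Compact linear groups and their orbits are real algebraic sets (Onishchik and Vinberg, 1990). Let $\mathcal F_0\subseteq\mathcal F$ consist of the pairs $f$ that lie in exactly one member $K_f$ of the class. By the Tarski–Seidenberg theorem, the set
$$\big\{(f,h'_1,\dots,h'_t)\in\mathcal F_0\times G^t:\ \mathcal O(G)\not\subseteq\mathcal O(K_f),\ \ h'_j|_E\in\mathcal O(K_f)\text{ for all }j\big\}$$
is semialgebraic. For fixed $f$, each $h'_j$ is confined to a proper algebraic subset of the connected group $G$. So this set has dimension at most
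$$q(q-1)+t(\dim G-1)<t\dim G.$$
Its projection to $G^t$ has measure zero, which proves the claim. ∎

### D.2 Part (b)

We use one observation here and in part (c). Put a prior on instances, and suppose that two different labels each have positive probability. Suppose also that the laws of (training data, test state), conditional on these labels, both dominate a positive multiple of volume on a common open set. Then the expected error of all agents is bounded below by a positive constant. A law with continuous positive density on a manifold has such an image near any point where the map is a submersion.

Let $p=\lfloor(q+2)/4\rfloor$ and $d=4p$. Since $1\le m<p^2$, we have $p\geq2$. Draw $A$ uniformly from the orthogonal conjugates of $A_0=\operatorname{diag}(I_{2p},-I_{2p})$. Let $G\cong SO(2p)\times SO(2p)$ preserve the two eigenspaces of $A$, and put $\pi^*(s)=s^\top As/2$.

For a small $c>0$, let $X$ be an orthonormal pair with $X^\top AX=\operatorname{diag}(c,-c)$, and let $\nu$ be uniform on this pair. The deficiency is $d-2\le q$.

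Given $A$, the training pairs $X_1,\dots,X_m$ are independent and uniform among the orthonormal pairs satisfying this equation. A test state $s$ with label $\pm c/2$ is uniform among the unit vectors with $s^\top As=\pm c$. For either label, $(A,X_1,\dots,X_m,s)$ thus has a continuous positive density on a level set of
$$\Phi=(X_1^\top AX_1,\dots,X_m^\top AX_m,\ s^\top As)\in\mathbb R^{3m+1}.$$

Tangent vectors at $A_0$ have the form $\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, where $Z$ is an arbitrary $2p\times2p$ matrix. For $i,j\le p$, consider the orthonormal pair
$$(e_{2i-1},e_{2j-1})/\sqrt2,\qquad(e_{2i},e_{2j})/\sqrt2.$$
At $A_0$ its three quadratic quantities vanish. Their derivatives are $Z_{2i-1,2j-1}$, $Z_{2i,2j}$ and $(Z_{2i-1,2j}+Z_{2i,2j-1})/2$.

Since $m+1\le p^2$, we can assign different indices $(i,j)$ to $X_1,\dots,X_m$ and to $s$, taking the first vector of its pair for $s$. At this configuration $\Phi=0$, and its derivative in $A$ is surjective.

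By the implicit function theorem, for small $c$ each of the two level sets has a point with $A$ near $A_0$ and with this same configuration $(X_1,\dots,X_m,s)$. The derivative in $A$ remains surjective at these points. Forgetting $A$ is therefore a submersion at both of them, and the observation applies. ∎

### D.3 Part (c)

Take $d=4$ and $g_0=I$, as in C.2. Draw a unit vector $u$ uniformly from the cap $u_1>1/2$, and let $G\cong SO(3)$ be its stabiliser. Let $X=(e_1,-e_1,e_2/4,e_3/4,e_4/4)$, so that $q=0$, and let $\nu$ be uniform on $\pm e_1$.

Put $\pi^*(s)=\chi(\langle u,s\rangle)$. Here $\chi$ is odd and 1-Lipschitz, vanishes on $[0,1/4]$, and equals $1/4$ on $[1/2,1]$. The labels on $X$ do not depend on $u$.

The agent sees only $h=g_1$. Almost surely, $h$ lies in the manifold of rotations whose fixed space is a plane $F_h$. For the test label $\pm1/4$, the triple $(u,h,s)$ has a continuous positive density on the manifold given by
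$$u\in F_h,\qquad\|s\|=1,\qquad\langle u,s\mp e_1\rangle=0.$$

Take $h$ with $F_h=\operatorname{span}(e_1,e_2)$, and take $s=(0,3/4,\sqrt7/4,0)$. The two constraints are solved by $u=(3/5,\pm4/5,0,0)$ respectively. In both cases the constraint has non-zero derivative as $u$ moves along the unit circle of $F_h$. So forgetting $u$ is a submersion at both points, and the observation in D.2 applies. ∎
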